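# Loop-Free Wardrop Equilibration by Random Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borkar and Kumar proposed a routing scheme in which every node adapts to the delays that it measures itself. They left open how to prevent packets from revisiting nodes. We give a scheme for arbitrary directed networks in which no packet ever visits a node twice, no loop-free route is excluded, and nodes never exchange their delay measurements. Packets follow a random spanning tree whose probability is proportional to a product of locally adapted weights. Each node uses its own counter, and clock offsets have no effect.

We assume that delays are bounded, that every node originates some traffic for each destination, that packets carry their time of birth, and that nodes can exchange control messages to detect cycles. With no Markov or stationarity assumption, we show that almost surely no node can lower its long-run average delay by diverting its packets to a given neighbor whenever this creates no loop. If delays are additive over links in a time-averaged sense, every node does as well in the long run as every route in the network. If, further, the mean link delays form a continuous, strictly monotone map of the link flows, the flows converge almost surely to the exact Wardrop equilibrium.

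For additive delays in a model with synchronous stages, a second scheme has polynomial overhead and a polynomial convergence time. It forwards data by destination alone and labels only its probes.

**Keywords:** Communication networks, wireless networks, loop-free routing, Wardrop equilibrium, random spanning trees, asynchronous stochastic approximation.

# 1 Introduction

At a Wardrop equilibrium [20], traffic uses only routes of least delay. Building on [10], Borkar and Kumar [4] studied how a network can approach this state when its nodes know nothing about how delays are generated. Each node times the acknowledgments of the packets it handles and shifts probability toward the neighbors that deliver faster. Since a node compares only its own readings, its clock need not agree with any other.

That scheme gives every admissible neighbor a positive probability, so packets loop whenever the admissible links contain a cycle. Its authors close by asking for a version in which this never happens. The difficulty is that two neighbors cannot both experiment with each other independently without creating loops. Orienting the links in advance avoids the problem but may exclude the best route. Orienting them by estimated distance requires comparing readings taken on different clocks.

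We resolve this by correlating the experiments. Node $i$ keeps weights $w_{ij}$ on its outgoing links, and all next hops are drawn together, as a spanning tree with probability proportional to the product of its weights. The resulting scheme has these properties.

**i)** It is *loop-free* for every packet, including packets in flight while the weights change.

**ii)** It is *unrestricted*: every loop-free route has positive probability at all times.

**iii)** It is *local in its use of delays*: a node's weights depend only on its own readings and on which neighbors were routing through it. Neither readings nor weights are communicated.

**iv)** It is *asynchronous in its updates*: each node has its own counter, and acknowledgments may arrive out of order.

Our standing assumptions are bounded delays and a positive rate of traffic from each node to each destination. Theorem 6.1 shows that no neighbor offers a better average delay, for any causal dependence of delays on traffic. Theorem 7.1 extends the comparison to all routes when delays are additive on average. Theorem 8.1 gives almost sure convergence to the exact equilibrium when mean delays are also continuous and strictly monotone in the link flows. Unlike [4], we need neither a second time scale nor a fixed probing probability, and monotonicity is imposed on link flows instead of routing probabilities.

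This scheme has two costs. Forwarding depends on a packet's time of birth, and drawing a tree by local messages can be slow. Section 9 addresses both for additive delays and synchronous stages. There, data packets are forwarded by destination alone, and all overheads are polynomial.

Gallager's algorithm [9] is loop-free, but it exchanges marginal delays and minimizes a convex cost. The closest work to ours is that of Raghunathan and Kumar [17]. They make delay-based Wardrop routing loop-free by confining packets to routes selected by hop counts, so their equilibrium is relative to that family. Another adaptive probabilistic scheme is studied in [22].

The connection between low regret and Wardrop equilibrium is due to Blum, Even-Dar and Ligett [3]. The algorithms of [1], [11], [15] learn shortest paths from partial feedback. They are centralized, and they work on acyclic graphs or with walks that may contain loops. If link measurements can be pooled, loop-free routing without regret already follows from [14]. The contribution here is to obtain it when they are not pooled.

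The proofs rest on two observations. First, under the product law on trees, a node that conditions on all other next hops chooses in proportion to its weights among the neighbors that create no loop. Every node therefore faces, simultaneously, a problem of "sleeping experts" in the sense of [8]. Second, an unavailable neighbor is one that routes through the node, so it offered no improvement anyway. Local regrets can then be summed along any route, much as is done for Markov decision processes in [6]. For the polynomial scheme we replace exact sampling by a local Markov chain on trees, and show that the chain need not mix.

Section 2 gives the combinatorial background, and Sections 3 and 4 give the model and the algorithm. Section 5 contains preliminary estimates. Sections 6–8 prove the three convergence theorems, and Section 9 treats the stateless variant.

# 2 Wardrop equilibria and loops

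The network is a directed graph $(V,E)$ with $n$ nodes and $m$ links, without parallel links or self-loops. Every destination is reachable from every node. A *route* is a directed path to a destination with no repeated node. We write $\chi(P)\in\{0,1\}^E$ for its incidence vector and $\ell(P)=\ell\cdot\chi(P)$ for $\ell\in\mathbb R^E$.

Let $a_{it}$ be the rate of traffic from $i$ to destination $t$. Splitting each rate over routes produces a vector of link flows, and these vectors form a polytope $\mathcal X$. Let $D:\mathcal X\to\mathbb R_+^E$ be continuous, with $D_e(f)$ the mean delay of link $e$. It may depend on the flows of other links, as in a wireless network. A flow $f^*\in\mathcal X$ is a *Wardrop equilibrium* if

$$(f-f^*)\cdot D(f^*)\ge0\qquad\text{for all }f\in\mathcal X. \tag{1}$$

Equivalently, only routes of least delay carry traffic. An equilibrium exists by Kakutani's theorem.

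The algorithm runs separately for each destination. We therefore fix a destination $t$, ignore the links leaving it, and write $a_i=a_{it}$.

A *tree* $T$ assigns to each $i\ne t$ a next hop $T(i)$, with $(i,T(i))\in E$, so that no cycle is formed. Let $P_i(T)$ be the resulting route from $i$, and let $T_{-i}$ denote the next hops of the other nodes. A neighbor $j$ of $i$ is *free* if $P_j(T)$ avoids $i$. Let $A_i(T)$ be the set of free neighbors. For $j\in A_i(T)$, let $P_{ij}(T)$ be the route consisting of $(i,j)$ followed by $P_j(T)$.

**Lemma 2.1.** *The set $A_i(T)$ and the routes $P_{ij}(T)$, $j\in A_i(T)$, depend only on $T_{-i}$. Replacing $T(i)$ by $j$ gives a tree if and only if $j\in A_i(T)$.*

**Proof:** Follow the arrows of $T_{-i}$ from $j$. They contain no cycle, so they lead to $t$ or to $i$. In the first case $j$ is free and the arrow $(i,j)$ closes no cycle. In the second it closes one. □

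Define the *switching vector* of link $(i,j)$ by

$$g_{ij}(T)=\begin{cases}\chi(P_i(T))-\chi(P_{ij}(T)),&j\in A_i(T),\\ 0,&\text{otherwise.}\end{cases}$$

The next lemma says that forbidding loops hides no improvement.

**Lemma 2.2.** *For every tree $T$, every $\ell\in\mathbb R_+^E$, and every route $P$ from a node $s$,*

$$\ell(P_s(T))-\ell(P)\le\sum_{(i,j)\in P}\ell\cdot g_{ij}(T). \tag{2}$$

**Proof:** Put $L_i=\ell(P_i(T))$ and $L_t=0$. The left side equals $\sum_{(i,j)\in P}(L_i-\ell_{ij}-L_j)$. If $j$ is free for $i$, the summand is $\ell\cdot g_{ij}(T)$. Otherwise $P_i(T)$ is a terminal segment of $P_j(T)$, so $L_j\ge L_i$ and the summand is at most zero. □

# 3 The model of the system

Time is divided into slots $\tau=1,2,\dots$. Let $\{\mathcal F_\tau\}$ be a filtration in which $\mathcal F_\tau$ contains everything that happened before slot $\tau$. In each slot the algorithm draws a tree $T_\tau$ for each destination. A packet born in slot $\tau$ carries that slot number and follows $T_\tau$ all the way. Such version stamps are a standard device for consistent table updates [18].

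We assume the following.

**(A1)** At most one packet is born in a slot. Independently of $\mathcal F_\tau$, it is born at $i$ for destination $t$ with probability $a_{it}$, where $a_{it}>0$ for all $i\ne t$. The nodes need not know these rates.

**(A2)** There is a known integer $N\ge1$ with the following properties. For each route $P$ there is an $\mathcal F_{\tau+N+1}$-measurable variable $\Delta_\tau(P)\in[0,N]$, the delay of a packet born in slot $\tau$ if it takes $P$. The packet's acknowledgment reaches its origin by the end of slot $\tau+N$. Given $\mathcal F_\tau$, the birth in slot $\tau$, the trees of slot $\tau$, and the family $\Delta_\tau=(\Delta_\tau(P))_P$ are independent.

The independence in (A2) expresses causality. Suppose the network is driven by noise that is independent from slot to slot. Define $\Delta_\tau(P)$ by running the network with the same noise and a packet placed on $P$ in slot $\tau$. This does not involve the actual birth or trees of that slot. The delay may depend in any way on queues, on interference, and on earlier and later packets.

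An acknowledgment gives the origin $i$ the *reading* $Y=\Delta_\tau(P_i(T_\tau))+\phi_i$, where $\phi_i$ is an unknown constant clock offset. The slot number in a header serves only to identify a tree.

From Section 7 on we also assume additivity on average.

**(A3)** There are uniformly bounded random vectors $\ell_\tau\in\mathbb R_+^E$ and a constant $\kappa<3/5$ such that, almost surely, for every route $P$,

$$\sum_{\sigma\le\tau}\big(\Delta_\sigma(P)-\ell_\sigma(P)\big)=O(\tau^\kappa).$$

This holds trivially if route delays are sums of nonnegative link delays, however these vary in time. Lemma 8.1 gives Markov models in which only the stationary means are additive.

# 4 The distributed asynchronous loop-free algorithm

Node $i$ has $d_i$ outgoing links and keeps a probability vector $(w_{ij})_j$ on them, initially uniform. We write $w_i(A)=\sum_{j\in A}w_{ij}$, and $w(\tau)$ for the weights at the start of slot $\tau$. The algorithm has two parts.

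**The Tree Selection Scheme.** Draw $T_\tau$ from the law $\pi_\tau=\pi_{w(\tau)}$, where

$$\pi_w(T)=\frac1{Z(w)}\prod_{i\ne t}w_{i,T(i)} \tag{3}$$

and $Z(w)$ normalizes over trees.

This can be done by Wilson's cycle popping [21]. Each node draws a next hop from its own weights. While there is a cycle, the nodes of some cycle draw afresh. Wilson's theorem states that this stops almost surely, and that its output has law (3) whatever the order in which cycles are treated. Node $i$ then finds its free neighbors by passing a token to the nodes that route through it. We take these control operations to be completed before the tree is used.

**The Weight Adaptation Scheme.** Node $i$ uses only the acknowledgments of packets that it originated. Suppose the $\nu$-th of these brings the reading $Y_\nu$ and belongs to a packet born in slot $\sigma$. Put $J=T_\sigma(i)$, $A=A_i(T_\sigma)$, and

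$$u=\frac12-\frac{Y_\nu-Y_1}{2N}\in[0,1].$$

Using its current weights, the node performs

$$w_{ij}\leftarrow w_{ij}+b_\nu u\Big(w_i(A)\mathbf 1\{j=J\}-w_{ij}\mathbf 1\{j\in A\}\Big)+b_\nu\mu_\nu\Big(\frac1{d_i}-w_{ij}\Big), \tag{4}$$

where

$$b_\nu=(\nu+2)^{-\alpha},\qquad \alpha=\tfrac9{10},\qquad \mu_\nu=(\nu+2)^{-1/5}.$$

The offset $\phi_i$ cancels in $u$. Since $J\in A$, the sum of the weights is preserved. The middle term of (4) is the linear reward-inaction rule [16], confined to the free neighbors. The last is a vanishing form of the weight sharing of [13].

The quantity driving (4) is the *advantage* of link $(i,j)$ in slot $\tau$:

$$\rho_{ij}(\tau)=\sum_{T:\ j\in A_i(T)}\pi_\tau(T)\Big(\Delta_\tau(P_i(T))-\Delta_\tau(P_{ij}(T))\Big). \tag{5}$$

It is the delay that $i$ would save, on average over the tree, by using $j$ whenever $j$ is free.

**Remark:** The mean motion of (4) is $\dot w_{ij}\propto w_{ij}\rho_{ij}$. On an acyclic network every neighbor is free and (3) is a product measure. One then recovers replicator dynamics of the form used in [4].

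# 5 Convergence analysis: Preliminaries

Constants denoted by $C$ or implicit in $O(\cdot)$ may depend on the network and, unless stated otherwise, on the sample point.

## 5.1 The choice faced by one node

**Lemma 5.1.** *Under $\pi_w$, conditionally on $T_{-i}$, the next hop $T(i)$ equals $j\in A_i(T)$ with probability $w_{ij}/w_i(A_i(T))$.*

**Proof:** By Lemma 2.1, the trees extending $T_{-i}$ correspond to the free neighbors of $i$. Their weights in (3) differ only in the factor $w_{i,T(i)}$. □

## 5.2 The size and speed of the weights

**Lemma 5.2.** *Before the $\nu$-th update at $i$ we have $w_{ij}\ge\mu_\nu/(2d_i)$. Almost surely, during slot $\tau$ each weight changes by $O(\tau^{-9/10})$, while its logarithm and each probability $\pi_\tau(T)$ change by $O(\tau^{-7/10})$.*

**Proof:** The lower bound holds initially. Since $2b_\nu<1$, update (4) produces a value of at least $(1-2b_\nu)w_{ij}+b_\nu\mu_\nu/d_i$. By induction this is at least $\mu_\nu/(2d_i)\ge\mu_{\nu+1}/(2d_i)$.

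By (A1), Hoeffding's inequality and the Borel–Cantelli lemma, node $i$ originates $a_i\sigma+O(\sigma^{11/20})$ packets in the first $\sigma$ slots. By (A2), the acknowledgment of a packet born at $i$ in slot $\sigma$ therefore has index

$$\nu=a_i\sigma+O(\sigma^{11/20}). \tag{6}$$

At most $N+1$ acknowledgments arrive in a slot. This gives the bounds on the weights and their logarithms. Finally, (3) shows that

$$\max_{(i,j)}|\log w_{ij}-\log w'_{ij}|\le h\quad\Longrightarrow\quad e^{-2nh}\le\frac{\pi_w(T)}{\pi_{w'}(T)}\le e^{2nh}. \tag{7}$$

The last claim follows. □

## 5.3 Reordering the acknowledgments

Put $c_i=a_i^{1-\alpha}/(2N)>0$.

**Lemma 5.3.** *Almost surely, for every link $(i,j)$ and all $\tau\le\tau'$,*

$$\log\frac{w_{ij}(\tau'+1)}{w_{ij}(\tau)}=\sum_{\sigma=\tau}^{\tau'}\Big(c_i\sigma^{-\alpha}\rho_{ij}(\sigma)+\beta_{ij}(\sigma)\Big)+\varepsilon_{ij}(\tau,\tau'). \tag{8}$$

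*Here $0\le\beta_{ij}(\sigma)\le C\sigma^{-\alpha}$. The remainder $\varepsilon_{ij}$ is bounded, and tends to zero as $\tau\to\infty$ uniformly in $\tau'$.*

**Proof:** Let $I_\sigma$ indicate a birth at $i$ for $t$ in slot $\sigma$. With the weights evaluated at the start of that slot, define

$$X_\sigma=\frac{w_i(A_i(T_\sigma))}{w_{ij}}\mathbf 1\{T_\sigma(i)=j\}-\mathbf 1\{j\in A_i(T_\sigma)\}.$$

Fewer than $\sigma$ updates precede slot $\sigma$. Hence $|X_\sigma|\le C\sigma^{1/5}$ with a deterministic constant, by Lemma 5.2.

*Step 1: The noise.* Condition first on $(T_\sigma)_{-i}$. Lemmas 2.1 and 5.1, together with (A1) and (A2), give

$$E[I_\sigma X_\sigma\mid\mathcal F_\sigma,\Delta_\sigma]=0,\qquad E[I_\sigma X_\sigma\Delta_\sigma(P_i(T_\sigma))\mid\mathcal F_\sigma,\Delta_\sigma]=-a_i\rho_{ij}(\sigma).$$

Thus $I_\sigma X_\sigma$ and $I_\sigma X_\sigma\Delta_\sigma(P_i(T_\sigma))+a_i\rho_{ij}(\sigma)$ have mean zero given $\mathcal F_\sigma$. Both are $\mathcal F_{\sigma+N+1}$-measurable, so they are martingale differences along each residue class modulo $N+1$. Since $\sum_\sigma\sigma^{-2\alpha+2/5}<\infty$, their sums with weights $\sigma^{-\alpha}$ converge almost surely.

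The value of $u$ for a packet born in slot $\sigma$ is $u_\sigma=u^0-\Delta_\sigma(P_i(T_\sigma))/(2N)$, where $u^0$ does not depend on $\sigma$. Combining the two series, we find that

$$\sum_\sigma\Big((a_i\sigma)^{-\alpha}I_\sigma u_\sigma X_\sigma-c_i\sigma^{-\alpha}\rho_{ij}(\sigma)\Big)\quad\text{converges a.s.} \tag{9}$$

*Step 2: One update.* The acknowledgment of a packet born at $i$ in slot $\sigma$ multiplies $w_{ij}$ by $1+x$, where

$$x=b_\nu u_\sigma X'_\sigma+\frac{b_\nu\mu_\nu}{d_iw_{ij}}-b_\nu\mu_\nu.$$

Here $X'_\sigma$ is $X_\sigma$ evaluated with the weights in force when the acknowledgment arrives. Call the middle term $\beta_{ij}(\sigma)$, and set $\beta_{ij}(\sigma)=0$ if $I_\sigma=0$. By Lemma 5.2 it lies in $[0,2b_\nu]$. We have four estimates:

- Between birth and acknowledgment the weights move by $O(\sigma^{-9/10})$, while their reciprocals are $O(\sigma^{1/5})$. Hence $b_\nu|X'_\sigma-X_\sigma|=O(\sigma^{-7/5})$.
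- By (6), $|b_\nu-(a_i\sigma)^{-\alpha}|\,|X_\sigma|=O(\sigma^{-23/20})$.
- The last term satisfies $b_\nu\mu_\nu=O(\sigma^{-11/10})$.
- Since $x=O(\sigma^{-7/10})$, we have $\log(1+x)-x=O(\sigma^{-7/5})$.

Consequently

$$\log(1+x)=(a_i\sigma)^{-\alpha}u_\sigma X_\sigma+\beta_{ij}(\sigma)+O(\sigma^{-11/10}). \tag{10}$$

*Step 3: Summation.* The left side of (8) is the sum of (10) over the packets acknowledged in slots $\tau,\dots,\tau'$. Summing instead over the packets born in these slots changes at most $2N$ terms, each $O(\tau^{-7/10})$. The errors in (10) are summable, so (9) completes the proof. □

# 6 The analysis of the Weight Adaptation Scheme

Call a real sequence $(y_\sigma)$ *tame* if, for some $C\ge0$,

$$\sum_{\sigma=\tau}^{\tau'}\sigma^{-\alpha}y_\sigma\le C\log(\tau+1)\qquad\text{for all }1\le\tau\le\tau'. \tag{11}$$

This is a one-sided condition. It is preserved by nonnegative linear combinations, by decreasing terms, and by adding any sequence $(z_\sigma)$ for which $\sum\sigma^{-\alpha}z_\sigma$ converges. It also controls ordinary averages, because

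$$\sum_{\sigma=1}^{\tau}y_\sigma=\sum_{k=1}^{\tau}\big(k^\alpha-(k-1)^\alpha\big)\sum_{\sigma=k}^{\tau}\sigma^{-\alpha}y_\sigma\le C\tau^\alpha\log(\tau+1). \tag{12}$$

**Theorem 6.1.** *Assume (A1) and (A2). No packet visits a node twice. Almost surely, for every link $(i,j)$, the sequence $\rho_{ij}(\sigma)$ is tame, and so*

$$\frac1\tau\sum_{\sigma\le\tau}\rho_{ij}(\sigma)\le C\tau^{-1/10}\log(\tau+1).$$

**Proof:** Each packet follows a single tree, so it cannot revisit a node. We have $w_{ij}(\tau'+1)\le1$ and, by Lemma 5.2, $w_{ij}(\tau)\ge(\tau+2)^{-1/5}/(2d_i)$. The left side of (8) is therefore at most $C\log(\tau+1)$. Drop the nonnegative terms $\beta_{ij}$, absorb the bounded remainder, and divide by $c_i$. This gives (11), and (12) gives the rest. □

This is a Cesaro form of Wardrop's condition at each node. It needs no model of how delays arise.

# 7 Comparison with all routes

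We now pass from neighbors to entire routes.

**Lemma 7.1.** *Assume (A3). Almost surely, for every route $P$ and every bounded sequence $(\gamma_\sigma)$ with $\gamma_{\sigma+1}-\gamma_\sigma=O(\sigma^{-7/10})$, the series*

$$\sum_\sigma\sigma^{-\alpha}\gamma_\sigma\big(\Delta_\sigma(P)-\ell_\sigma(P)\big)$$

*converges.*

**Proof:** The increments of $\sigma^{-\alpha}\gamma_\sigma$ are $O(\sigma^{-8/5})$. Summation by parts gives terms of order $\sigma^{\kappa-8/5}$, which are summable since $\kappa<3/5$. The boundary term is $O(\tau^{\kappa-\alpha})$ and tends to zero. □

For a route $P$ from $s$, define

$$R_\sigma(P)=\sum_T\pi_\sigma(T)\,\ell_\sigma(P_s(T))-\ell_\sigma(P).$$

Let $\overline\Delta_s(\tau)$ be the average delay actually incurred by the packets born at $s$ for $t$ in the first $\tau$ slots.

**Theorem 7.1.** *Assume (A1)–(A3). Almost surely, $R_\sigma(P)$ is tame for every route $P$. Moreover, for every node $s\ne t$ and all large $\tau$,*

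$$\overline\Delta_s(\tau)\le\min_P\frac1\tau\sum_{\sigma\le\tau}\Delta_\sigma(P)+C\tau^{-1/10}\log\tau, \tag{13}$$

*where the minimum is over all routes from $s$ to $t$.*

**Proof:** Put $\rho'_{ij}(\sigma)=\sum_T\pi_\sigma(T)\,\ell_\sigma\cdot g_{ij}(T)$. This is (5) with $\ell_\sigma$ in place of $\Delta_\sigma$. The difference $\rho_{ij}-\rho'_{ij}$ is a finite sum of terms

$$\pm\pi_\sigma(T)\big(\Delta_\sigma(Q)-\ell_\sigma(Q)\big),$$

each with a fixed tree $T$ and a fixed route $Q$. By Lemmas 5.2 and 7.1, its sum with weights $\sigma^{-\alpha}$ converges. Theorem 6.1 then shows that $\rho'_{ij}$ is tame.

Averaging (2) over $\pi_\sigma$ gives

$$R_\sigma(P)\le\sum_{(i,j)\in P}\rho'_{ij}(\sigma).$$

Hence $R_\sigma(P)$ is tame.

Now let $H_\sigma=\sum_T\pi_\sigma(T)\Delta_\sigma(P_s(T))$. A second application of Lemma 7.1 shows that $H_\sigma-\Delta_\sigma(P)$ is tame. By (12), inequality (13) holds with $\tau^{-1}\sum_{\sigma\le\tau}H_\sigma$ on the left.

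Finally, let $I_\sigma$ indicate a birth at $s$ for $t$. The variables $I_\sigma\Delta_\sigma(P_s(T_\sigma))-a_sH_\sigma$ are bounded martingale differences along each residue class modulo $N+1$. By Azuma's inequality and the Borel–Cantelli lemma, their partial sums are $O(\tau^{11/20})$. Also $\sum_{\sigma\le\tau}I_\sigma=a_s\tau+O(\tau^{11/20})$. Therefore

$$\overline\Delta_s(\tau)=\frac1\tau\sum_{\sigma\le\tau}H_\sigma+O(\tau^{-9/20}),$$

which proves (13). □

The Cesaro-Wardrop equilibria of [4] are defined through invariant measures of an ODE and averages weighted by stepsizes. Inequality (13) is a different formulation. It concerns ordinary averages of actual delays, and it compares them with every route.

# 8 Convergence to the Wardrop equilibrium

We now restore all destinations. Let $p_\tau(P)$ be the probability, given $\mathcal F_\tau$, that a packet is born in slot $\tau$ and takes route $P$. The mean link flow is

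$$f_\tau=f(p_\tau)=\sum_Pp_\tau(P)\chi(P)\in\mathcal X.$$

The map $D$ is *monotone* if $(f-f')\cdot(D(f)-D(f'))\ge0$ on $\mathcal X$. It is *strictly monotone* if equality forces $f=f'$. The latter holds when each link delay increases strictly with its own flow. It also allows asymmetric interference, for instance when the Jacobian of $D$ has a positive definite symmetric part.

**Theorem 8.1.** *Assume (A1)–(A3) with $\ell_\tau=D(f_\tau)$, where $D$ is continuous. Then the following hold almost surely.*

**(i)** *If $D$ is monotone, the averages $\bar f_\tau=\tau^{-1}\sum_{\sigma\le\tau}f_\sigma$ converge to the set of Wardrop equilibria.*

**(ii)** *If $D$ is strictly monotone, $f_\tau$ converges to the unique Wardrop equilibrium $f^*$. Moreover, $p_\tau(P)\to0$ for every route that is not of least delay at $f^*$.*

**Proof:** Write any $f\in\mathcal X$ as $\sum_Px_P\chi(P)$, where the $x_P\ge0$ split the demands over routes. Then

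$$(f_\sigma-f)\cdot D(f_\sigma)=\sum_Px_PR_\sigma(P), \tag{14}$$

which is tame by Theorem 7.1.

(i) By monotonicity, $(f_\sigma-f)\cdot D(f)$ is at most (14). By (12), every limit point $\bar f$ of $\bar f_\tau$ satisfies $(\bar f-f)\cdot D(f)\le0$ for all $f\in\mathcal X$. Take $f=\bar f+\theta(f'-\bar f)$ with $f'\in\mathcal X$, divide by $\theta$, and let $\theta\downarrow0$. This gives (1) at $\bar f$.

(ii) Let $f^*$ be an equilibrium and put $\psi(f)=(f-f^*)\cdot D(f)$. By (1) and strict monotonicity, $\psi(f)>0$ for $f\ne f^*$. In particular no other flow satisfies (1). Applying (11) to (14) with $\tau=1$ gives

$$\sum_\sigma\sigma^{-\alpha}\psi(f_\sigma)<\infty. \tag{15}$$

Fix $\delta>0$. Since $|\rho_{ij}|\le N$, Lemma 5.3 and (7) provide an $h>0$ such that, for all large $\tau$,

$$\sum_{\sigma=\tau}^{\tau'}\sigma^{-\alpha}\le h\quad\Longrightarrow\quad\|f_{\tau'}-f_\tau\|\le\delta.$$

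If $\|f_\tau-f^*\|\ge2\delta$ for such a $\tau$, the tail of (15) from $\tau$ is at least

$$\frac h2\min\{\psi(f):f\in\mathcal X,\ \|f-f^*\|\ge\delta\}>0.$$

This can happen for only finitely many $\tau$. Hence $f_\tau\to f^*$.

Let $e(P)\ge0$ be the excess delay of $P$ at $f^*$ over the best route with the same endpoints. By (1),

$$\sum_Pp_\tau(P)e(P)=(f_\tau-f^*)\cdot D(f^*)\to0.$$

This proves the last claim. □

The hypothesis $\ell_\tau=D(f_\tau)$ does not require the network to respond instantly. It holds for the following controlled Markov models, by the Poisson equation method [2].

**Lemma 8.1.** *Assume (A1) and (A2). Let $Z_\tau$ be an adapted finite-state process, and suppose that the law of $Z_{\tau+1}$ given $\mathcal F_\tau$ is $M_{p_\tau}(Z_\tau,\cdot)$. Suppose that $M_p$ is Lipschitz in $p$ and irreducible for every splitting $p$ of the demands over routes. Suppose also that, for every route $P$,*

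$$E[\Delta_\tau(P)\mid\mathcal F_\tau]=h_P(Z_\tau,p_\tau)+O(\tau^{-1/2}),$$

*where $h_P$ is Lipschitz in $p$ and its stationary mean under $M_p$ is $\sum_{e\in P}D_e(f(p))$. Then (A3) holds with $\ell_\tau=D(f_\tau)$ and $\kappa=11/20$.*

**Proof:** Let $v(\cdot,p)$ be the solution, with stationary mean zero, of

$$v(\cdot,p)-M_pv(\cdot,p)=h_P(\cdot,p)-\sum_{e\in P}D_e(f(p)).$$

By irreducibility and compactness, $v$ is bounded and Lipschitz in $p$. Thus $\Delta_\tau(P)-\ell_\tau(P)$ is the sum of

$$\Delta_\tau(P)-E[\Delta_\tau(P)\mid\mathcal F_\tau],\qquad v(Z_{\tau+1},p_\tau)-E[v(Z_{\tau+1},p_\tau)\mid\mathcal F_\tau],$$

$$v(Z_\tau,p_\tau)-v(Z_{\tau+1},p_{\tau+1}),$$

and an error $O(\|p_{\tau+1}-p_\tau\|+\tau^{-1/2})$. The first two terms have partial sums $O(\tau^{11/20})$, as in the proof of Theorem 7.1. The third telescopes. By Lemma 5.2, the errors sum to $O(\tau^{1/2})$. □

# 9 A stateless variant with polynomial overhead

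Cycle popping can take exponential time on a directed graph, and local chains on trees can mix slowly. For additive delays, exact sampling turns out to be unnecessary. This section uses its own model and does not assume (A1)–(A3).

## 9.1 The scheme

Time is divided into stages $r=1,\dots,R$. Node $i$ keeps a number $x_{ij}\in[0,1]$ for each outgoing link, initially zero. Fix an integer $K$, and put $\eta=(mnR)^{-1/2}$. Let $S_i(T)$ be the number of nodes whose route in $T$ contains $i$, including $i$ itself. Each stage has three steps.

**Step 1: Generate trees.** Start from any tree $T_1$, such as the last tree of the preceding stage. To obtain $T_{k+1}$ from $T_k$, pick one of the $m$ links uniformly, say $(i,j)$. If $i\ne t$ and $j$ is free for $i$, node $i$ switches to $j$ with probability

$$x_{ij}/S_i(T_k). \tag{16}$$

Otherwise nothing changes. The nodes record their next hops in $T_1,\dots,T_K$.

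**Step 2: Forward data.** Given demands $a_i>0$, form the flow

$$y=\frac1K\sum_{k=1}^K\sum_{i\ne t}a_i\chi(P_i(T_k)).$$

While its support contains a cycle, subtract from that cycle its least link flow. At most $m$ such operations give an acyclic flow $f_r\le y$ with the same demands. Node $i$ forwards data to $j$ with probability proportional to $f_r(i,j)$, independently and regardless of the packet's origin or history. By induction along a topological order, this produces the flow $f_r$.

**Step 3: Probe.** For each link $(i,j)$, node $i$ picks a label $k\le K$ uniformly. If $j\notin A_i(T_k)$, it sets $z_{ij}=0$. Otherwise it sends two probes labeled $k$, along $P_i(T_k)$ and $P_{ij}(T_k)$, and lets $z_{ij}$ be the first reading minus the second. It then replaces $x_{ij}$ by the projection of $x_{ij}+\eta z_{ij}$ onto $[0,1]$.

Clock offsets cancel in $z_{ij}$, and no reading is communicated. We assume that each packet is forwarded throughout by the tables of one stage. This can be arranged by letting the network drain between stages. If stages outlast packets, a one-bit stage stamp also suffices. Then neither data nor probes can loop.

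The mean link delays $\ell_r\in[0,1]^E$ of stage $r$ may depend *arbitrarily* on the past, on all the trees of that stage, and on $f_r$. The probe labels are drawn independently of all these. Given all these and the labels, a probe on route $P$ has a delay in $[0,n]$ with mean $\ell_r(P)$.

Switching with a probability that grows with past regret is the idea of regret matching [12]. The division by $S_i(T)$ in (16) is what removes the need for mixing.

## 9.2 The analysis

**Lemma 9.1.** *For any $x\in[0,1]^E$ and any $T_1$, put $v=K^{-1}\sum_{k\le K}\sum_{(i,j)}x_{ij}g_{ij}(T_k)$. Then*

$$E\Big[\max_{\ell\in[0,1]^E}\ell\cdot v\Big]\le\varepsilon_K:=\frac{mn^2}K+n\sqrt{\frac{2m^3}K}.$$

**Proof:** Let $F(T)=\sum_{i\ne t}\chi(P_i(T))$. A switch of $i$ to $j$ alters exactly $S_i(T)$ routes, and changes $F$ by $-S_i(T)g_{ij}(T)$. By (16),

$$E[F(T_{k+1})-F(T_k)\mid T_1,\dots,T_k]=-\frac1m\sum_{(i,j)}x_{ij}g_{ij}(T_k).$$

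Run the chain to $T_{K+1}$, and let $W$ be the sum of its $K$ centered increments of $F$. Then

$$v=\frac mK\big(F(T_1)-F(T_{K+1})+W\big).$$

Since $\|g_{ij}\|_2^2\le2n$, each increment has conditional second moment at most $\max_i2nS_i(T_k)\le2n^2$. Martingale orthogonality gives $E\|W\|_2^2\le2n^2K$. For every $\ell\in[0,1]^E$,

$$\ell\cdot\big(F(T_1)-F(T_{K+1})\big)\le n^2,\qquad \ell\cdot W\le\sqrt m\,\|W\|_2.$$

The claim follows. □

Let $L_r(s)=K^{-1}\sum_k\ell_r(P_s(T_k))$, computed with the trees of stage $r$, and put

$$\varepsilon=\varepsilon_K+2\sqrt{mn^3/R}.$$

**Theorem 9.1.** *In the model of this section,*

$$E\Big[\max_{s\ne t}\ \max_{P:\,s\to t}\ \frac1R\sum_{r\le R}\big(L_r(s)-\ell_r(P)\big)\Big]\le\varepsilon. \tag{17}$$

*Suppose the scheme is run for every destination. Let $f_r$ now denote the total data flow and $a$ the total demand. Then*

$$E\Big[\max_{f\in\mathcal X}\frac1R\sum_{r\le R}(f_r-f)\cdot\ell_r\Big]\le a\varepsilon. \tag{18}$$

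*Suppose in addition that $\ell_r=D(f_r)$, where $D$ is continuous and $(f-f')\cdot(D(f)-D(f'))\ge\lambda\|f-f'\|_2^2$ for some $\lambda>0$. Then the Wardrop equilibrium $f^*$ satisfies*

$$\frac1R\sum_{r\le R}E\|f_r-f^*\|_2^2\le\frac{a\varepsilon}\lambda.$$

**Proof:** Let $x_r$ and $z_r$ be the vectors $x$ and $z$ of stage $r$. Define $\zeta_r(i,j)=K^{-1}\sum_k\ell_r\cdot g_{ij}(T_k)$. This is the conditional mean of $z_r(i,j)$ given the past, the trees, and $\ell_r$. For a route $P$ from $s$, Lemma 2.2 gives

$$\sum_r\big(L_r(s)-\ell_r(P)\big)\le\chi(P)\cdot\sum_r(\zeta_r-z_r)+\sum_r(\chi(P)-x_r)\cdot z_r+\sum_rx_r\cdot z_r. \tag{19}$$

We bound the three terms in turn, using $\|\chi(P)\|_2^2\le n$ and $\|z_r\|_2^2\le mn^2$.

By the Cauchy–Schwarz inequality and martingale orthogonality, the maximum over $P$ of the first term has expectation at most $\sqrt{mn^3R}$.

For the second we use the projected gradient estimate of [23]. Projection onto the cube does not increase the distance to $\chi(P)$, so

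$$\|x_{r+1}-\chi(P)\|_2^2\le\|x_r-\chi(P)\|_2^2-2\eta(\chi(P)-x_r)\cdot z_r+\eta^2mn^2.$$

Summing over $r$ bounds the second term by $n/(2\eta)+\eta mn^2R/2=\sqrt{mn^3R}$, simultaneously for all $P$.

The third term does not involve $P$. We have $E[x_r\cdot z_r]=E[x_r\cdot\zeta_r]=E[\ell_r\cdot v]$, with $v$ as in Lemma 9.1. That lemma bounds a maximum over all $\ell$, so it applies even though $\ell_r$ depends on the trees. The third term thus has expectation at most $R\varepsilon_K$. This proves (17).

For each destination, $f_r\le y$ and $\ell_r\ge0$ give $f_r\cdot\ell_r\le\sum_sa_sL_r(s)$. Decompose $f\in\mathcal X$ into routes and sum (17) over destinations to obtain (18).

Finally, (1) and the assumption on $D$ give $(f_r-f^*)\cdot D(f_r)\ge\lambda\|f_r-f^*\|_2^2$. Apply (18) with $f=f^*$. □

To make $\varepsilon\le\delta$, where $0<\delta\le1$, it suffices to take $R=O(mn^3/\delta^2)$ stages and $K=O(m^3n^2/\delta^2)$ trees per stage. Each stage uses at most $2m$ probes per destination.

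# 10 Concluding remarks

Loop freedom couples the decisions of all nodes, yet learning under this constraint can remain local. The product law on trees reduces the constraint to a changing set of available neighbors at each node. Nonnegativity of delays ensures that the unavailable neighbors are never missed. Neither scheme restricts the set of routes or compares readings from different clocks.

The results have three limitations. First, both schemes use control messages to detect cycles, whereas the scheme of [4] needs only acknowledgments. Second, delays are assumed bounded, so we do not prove that an overloaded queueing network is stabilized. Third, every node must originate packets or probes. Without this, even deciding whether a given link can be reached and used on a loop-free route from a given source is NP-complete [7], although some related questions about detours are tractable [5]. We do not know whether a scheme that exchanges no delay measurements can match Theorem 7.1 using transit packets alone.

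The proof of Theorem 6.1 uses only the product form of (3) and Lemma 2.1. Models of random access to a wireless channel also have product-form laws [19]. This suggests studying routing and channel access jointly by the same method.
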